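# Tight space bounds for finding the entries to delete from an unsorted stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumovitz and Saks showed that a deterministic streaming algorithm can estimate, within a factor $1+\varepsilon$ and in polylogarithmic space, how many entries must be deleted to make a sequence increasing. We determine how much of this guarantee remains when the algorithm must name the entries. It may write indices to a write-only output at any time, with repetitions allowed, and it is charged for the number of distinct indices written.

Consider sequences of length $n$ with values in $[m]$, where $2n\le m\le n^{O(1)}$. For every integer $k\ge1$ and every fixed approximation ratio strictly between $2-2^{1-k}$ and $2-2^{-k}$, the deterministic one-pass space complexity is $\tilde\Theta(n^{1/k})$. Polylogarithmic space suffices for every fixed ratio above $2$.

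For randomized one-pass algorithms with failure probability $1/n$, the threshold is $3/2$: fixed ratios above it take polylogarithmic space, and fixed ratios below it require linear space. Finally, any fixed ratio below $4/3$ requires space $\Omega(\sqrt n/p)$ in $p$ passes, even with randomization.

## 1 Introduction

For a sequence $f:[n]\to[m]$, let $\mathbf{LIS}(f)$ be the length of a longest increasing subsequence. The distance to monotonicity, $\mathbf{DM}(f)=n-\mathbf{LIS}(f)$, counts the deletions needed to make $f$ increasing. It can be estimated very accurately from a stream. We ask whether the deletions can also be found.

A good deletion set may be too large to store, so we let the algorithm write it out as it goes. After each entry, the algorithm may *mark* any of the indices read so far, for instance by sending a range-delete command to the place where the data is kept. Marks cannot be read back or withdrawn, and marking an index twice costs nothing extra. The algorithm has *ratio* $\alpha$ if the unmarked entries are increasing and at most $\alpha\,\mathbf{DM}(f)$ indices are marked.

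**Previous Results.** In polylogarithmic space, $\mathbf{DM}$ was first estimated within $4+\varepsilon$ with randomness [11], then within $2+\varepsilon$ deterministically [7], and then within $1+\varepsilon$ with randomness [17]. Naumovitz and Saks [15] obtained $1+\varepsilon$ deterministically, in $O(\varepsilon^{-2}\log^5n\log m)$ bits, and proved a lower bound of $\Omega(\varepsilon^{-1}\log^2n)$. They stress that passing below $2$ is a qualitative step, since a factor $2$ estimate need not detect an increasing subsequence of length $n/2$.

Estimating $\mathbf{LIS}$ within $1+\varepsilon$ takes $\Omega(\sqrt n)$ space deterministically [7, 9]; see [10] for the white-box adversarial setting. By [15], no such bound holds for inputs with $\mathbf{LIS}(f)\ge n/2$.

The problem of reporting an exact longest increasing subsequence of a stream is studied in [13, 14, 18]. An approximate one can be printed in small space given random access to the input [5]. Write-only output streams are studied for reversal and sorting in [8]. We know of no earlier bounds for approximate marking.

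**Our Contributions.** We determine the one-pass space complexity of marking, up to polylogarithmic factors, for all fixed ratios outside a set of breakpoints. The table assumes $2n\le m\le n^{O(1)}$.

| Ratio | Deterministic | Randomized, failure probability $1/n$ |
|---|---|---|
| $1\le\alpha<3/2$ | $\tilde\Theta(n)$ | $\tilde\Theta(n)$ |
| $3/2<\alpha<7/4$ | $\tilde\Theta(n^{1/2})$ | polylogarithmic |
| $2-2^{1-k}<\alpha<2-2^{-k}$, $k\ge3$ | $\tilde\Theta(n^{1/k})$ | polylogarithmic |
| $\alpha>2$ | polylogarithmic | polylogarithmic |

So the factor $2$ that [15] overcame for estimation is the true deterministic threshold for marking. Moreover, the randomness that [15] removed for estimation gives an exponential saving in space here. The one-pass lower bounds hold even for interleavings of two increasing sequences. We also show that polylogarithmically many passes do not restore the ratio $1+\varepsilon$ in polylogarithmic space (Theorem 5.2).

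Our main result is the deterministic lower bound. Its adversary runs online learners at $k$ time scales, each trying to predict a future memory state of the algorithm. Each scale costs the algorithm half of the entries it could otherwise keep. Learners nested in this way appear in work on swap regret [6, 16]. Attaching a combinatorial object to every memory state is a familiar device in deterministic lower bounds, for example [1].

We leave open the ratios $2-2^{-k}$ and $2$ themselves. For failure probability $1/3$, or for randomized algorithms with several passes, we only locate the threshold in $[4/3,3/2]$. Our lower bounds do not apply to estimating $\mathbf{DM}$.

## 2 Preliminaries

Asymptotic notation treats $\alpha,\varepsilon,\eta$ and $k$ as constants.

- A set of indices is *monotone* if $f$ is strictly increasing on it.
- A *marking algorithm with space $s$* has at most $2^s$ states between steps. At step $t$ it chooses a new state and marks a subset of $[t]$. In the lower bounds, these choices are arbitrary functions of $t$, the old state, $f(t)$ and, for a randomized algorithm, a free random string.
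- A *survivor* is an index that is never marked. A run *fails* if the survivors are not monotone or more than $\alpha\,\mathbf{DM}(f)$ indices are marked.
- For a word $x\in\{0,1\}^n$, the *two-track input* $f_x$ is given by $f_x(i)=i+nx_i$. A set is monotone exactly when $x$ reads $0^*1^*$ on it. In particular $\mathbf{DM}(f_x)\le n/2$.

We use the standard guarantee for exponential weights [4, Theorem 2.2].

PROPOSITION 2.1. *Suppose that in each of $M$ rounds, each of $E$ experts receives a reward from a fixed interval of length $B$. There is a deterministic rule, called a* learner, *that chooses a distribution on the experts before each round, using only past rewards, with the following property. For every sequence of rewards, the total reward of any expert exceeds the learner's total expected reward by at most $B\sqrt{M\ln E}$.*

Since this holds for every sequence, the rewards may depend on the learner's choices.

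## 3 An Adversary for Deterministic Algorithms

Fix a deterministic marking algorithm with space $s$ whose survivors are monotone on every two-track input. We construct a word $x$ on which it has few survivors. Write $\sigma_t$ for its state after $t$ steps on $x$.

To each time $t$ and state $\sigma$ we attach a word $Z_{t,\sigma}\in\{0,1\}^t$. Set $Z_{t,\sigma}(i)=1$ if and only if some prefix $x'\in\{0,1\}^t$ leads to $\sigma$, has $x'_i=1$, and leaves $i$ unmarked through step $t$. These words depend only on the algorithm.

Let $T$ be a large constant, and put $M=\lfloor(n/T)^{1/k}\rfloor$ and $n'=TM^k$. Then $n-n'=o(n)$. For $0\le j\le k$, cut $[n']$ into consecutive *level $j$ blocks* of length $M^j$. The only level $k+1$ block is $[n']$. Every block of level $j\ge1$ has its own learner, which plays one round for each level $j-1$ block inside it.

- For a block of level $j\le k$ ending at $t$, the experts are the words $Z_{t,\sigma}$. There are at most $2^s$ experts and $M$ rounds.
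- For the block $[n']$, the experts are the *step words* $0^{qM^k}1^{n'-qM^k}$ with $0\le q\le T$. There are $T+1$ experts and $T$ rounds.

The letters of $x$ are chosen from left to right. On reaching index $i$, the learners of all blocks containing $i$ have chosen their current distributions. Let $p_j(i)$ be the probability that an expert $Z$ drawn by the level $j$ learner has $Z(i)=x_i$. Choose $x_i$ so that

$$p_1(i)\cdots p_k(i)\le2^{-k}.\tag{3.1}$$

This is possible because the two products obtained from $x_i=0$ and $x_i=1$ multiply to at most $4^{-k}$.

It remains to specify the rewards. For $1\le j\le k$, let $t$ be the end of the level $j$ block containing $i$. Put $\chi_j(i)=1$ if $Z_{t,\sigma_t}(i)=x_i$, and $\chi_j(i)=0$ otherwise. Let $\chi(i)=\chi_1(i)\cdots\chi_k(i)$. When a level $j-1$ block $J$ ends, each expert $Z$ of the enclosing level $j$ learner receives

$$\sum_{i\in J:\,Z(i)=x_i}\ \prod_{l=1}^{j-1}\chi_l(i)\prod_{l=j+1}^{k+1}p_l(i)\qquad\text{if }j\le k,\tag{3.2}$$

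$$\sum_{i\in J:\,Z(i)=x_i}\bigl(\chi(i)-2^{-k}\bigr)\qquad\text{if }j=k+1.\tag{3.3}$$

Every quantity here is known when $J$ ends, and in both cases the rewards lie in a fixed interval of length $|J|$. Finally, set $x_i=1$ for $i>n'$. The next section analyzes this word and proves the following.

THEOREM 3.1. (Main Theorem) *Fix an integer $k\ge1$ and $0<\eta<1/2$. There is a $c>0$ such that the following holds for large $n$. If a deterministic one-pass marking algorithm has space at most $cn^{1/k}$ and its survivors are monotone on every two-track input, then on some two-track input $f$ it has at most*

$$2^{-k}\,\mathbf{LIS}(f)+\eta n$$

*survivors. Consequently, for $m\ge2n$, every fixed ratio $\alpha<2-2^{-k}$ requires deterministic space $\Omega(n^{1/k})$.*

## 4 Proof of the Main Theorem

The first lemma says that survivors agree with the words attached to later states. The second says that few indices achieve this agreement at all scales. Let $\tau$ be the last survivor with $x_\tau=0$, or $\tau=0$ if there is none.

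LEMMA 4.1. *If $i\le t$ is a survivor and $\tau\notin[i,t]$, then $Z_{t,\sigma_t}(i)=x_i$.*

*Proof.* If $x_i=1$, the prefix of $x$ itself shows that $Z_{t,\sigma_t}(i)=1$.

If $x_i=0$, then $\tau\ge i$, so $\tau>t$. Suppose that $Z_{t,\sigma_t}(i)=1$, with witness $x'$. Replace the first $t$ letters of $x$ by $x'$. The first $t$ steps now mark neither $i$ nor $\tau$. The later steps are the same as on $x$, so they also mark neither. Thus a $1$ at $i$ and a $0$ at $\tau>i$ both survive, a contradiction. □

LEMMA 4.2. *Every step word $Z$ satisfies*

$$\sum_{i\le n':\,Z(i)=x_i}\chi(i)\le2^{-k}\,\mathbf{LIS}(f_x)+kn\sqrt{s/M}+n\sqrt{\ln(T+1)/T}.$$

*Proof.* For $0\le j\le k$, define

$$H_j=\sum_{i\le n'}\ \prod_{l=1}^{j}\chi_l(i)\prod_{l=j+1}^{k+1}p_l(i).$$

By (3.1), $H_0\le2^{-k}\sum_ip_{k+1}(i)$.

Consider a block $I$ of level $j\in[k]$, ending at $t$. By (3.2), its learner's total expected reward is the contribution of $I$ to $H_{j-1}$. The total reward of the expert $Z_{t,\sigma_t}$ is the contribution of $I$ to $H_j$. By Proposition 2.1, the latter exceeds the former by at most $M^{j-1}\sqrt{Ms}=|I|\sqrt{s/M}$. Summing over blocks and levels gives

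$$H_k-2^{-k}\sum_ip_{k+1}(i)\le kn\sqrt{s/M}.$$

By (3.3), the left side is the total expected reward of the level $k+1$ learner. Applying Proposition 2.1 to that learner gives

$$\sum_{i\le n':\,Z(i)=x_i}\bigl(\chi(i)-2^{-k}\bigr)\le kn\sqrt{s/M}+n\sqrt{\ln(T+1)/T}.$$

The indices where $x$ agrees with a step word form a monotone set, so there are at most $\mathbf{LIS}(f_x)$ of them. □

We can now prove Theorem 3.1.

*Proof.* Let $J$ be the level $k$ block containing $\tau$, or the first such block if $\tau=0$. Let $Z$ be the step word whose zeros end where $J$ ends. Survivors before $J$ have letter $0$, and survivors after $J$ have letter $1$. So every survivor $i\in[n']\setminus J$ has $Z(i)=x_i$. It also has $\chi(i)=1$, by Lemma 4.1. By Lemma 4.2, the number of survivors is at most

$$2^{-k}\,\mathbf{LIS}(f_x)+n\Bigl(k\sqrt{s/M}+\sqrt{\ln(T+1)/T}+1/T+o(1)\Bigr).$$

Taking $T$ large and then $c$ small makes the last term at most $\eta n$.

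For the consequence, let $d=\mathbf{DM}(f_x)\le n/2$. The number of marked indices is at least

$$(1-2^{-k}-\eta)n+2^{-k}d.$$

This is positive and at least $(2-2^{-k}-2\eta)d$. It therefore exceeds $\alpha d$ when $\eta$ is small enough. □

## 5 Lower Bounds for Randomized Algorithms

The adversary above needs to know the algorithm's state. Against randomized algorithms we use random words instead. Once a random word has gone by, its ones cannot be marked without marking about as many zeros.

LEMMA 5.1. *Run a deterministic one-pass procedure with space $s$, allowed to mark any index at any step, on a random input. Suppose that an interval $I$ of length $2L$ carries a uniformly random binary word, independent of the rest of the input. Let $uL$ be the number of ones in $I$ that are unmarked just after the last step of $I$. Except with probability $2(2^s+4L^2)e^{-\eta^2L/4}$:*

1. *Every subset of $I$ that reads $0^*1^*$ has size at most $(1+\eta)L$.*
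2. *If no $1$ in $I$ survives, then $I$ has at most $(1+2\eta-u)L$ survivors.*

*Proof.* Fix the rest of the input. Call a subset of $I$ *balanced* if its numbers of zeros and ones differ by at most $\eta L$. By Hoeffding's inequality, a fixed subset is unbalanced with probability at most $2e^{-\eta^2L/4}$.

Let $Y$ be the set of indices of $I$ marked at steps after $I$. It is determined by the state at the end of $I$, so it is one of $2^s$ fixed sets. Hence, except with the stated probability, $Y$ and all subintervals of $I$ are balanced. Balance of prefixes and suffixes gives item 1. In item 2, $Y$ contains at least $uL$ ones, and therefore at least $(u-\eta)L$ of the at most $(1+\eta)L$ zeros. □

THEOREM 5.1. *Fix $0<\varepsilon\le1/2$. A randomized one-pass marking algorithm with ratio $3/2-\varepsilon$ and failure probability at most $\varepsilon/6$ on every two-track input requires space $\Omega(n)$.*

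*Proof.* Put $\eta=\varepsilon/4$, $Q=\lceil2/\varepsilon\rceil$ and $L=\lfloor n/(6Q+3)\rfloor$. Suppose that $s\le\eta^2L/4$. Choose independent uniform words $w_1,\dots,w_Q\in\{0,1\}^{2L}$. Using one random string, run the algorithm on the $Q+1$ words of length $n$

$$x^r=1^Lw_1\cdots w_r11\cdots1\quad(1\le r\le Q),\qquad y=1^Lw_1\cdots w_Q00\cdots0.$$

Since $Q+1\le3/\varepsilon$, all runs succeed with probability at least $1/2$. With probability $1-o(1)$, Lemma 5.1 holds for every $w_q$ in every run containing it. Fix an outcome in which both events occur. The quantity $u$ for $w_q$ is the same in all these runs. Call it $u_q$, and let $V_r=u_1+\dots+u_r$.

We show by induction that $V_r\ge(1/2+\eta)r$. This is trivial for $r=0$. For $r\ge1$, count the survivors among the first $(2r+1)L$ indices of $x^r$. If no zero survives, there are at most $(1+V_r)L$. Otherwise, let the last surviving zero lie in $w_q$. No earlier $1$ survives, so the count is at most

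$$\bigl[(1+2\eta)(q-1)-V_{q-1}+(1+\eta)+V_r-V_q\bigr]L\le(1+\eta+V_r)L,$$

where we used the induction hypothesis for $q-1$. In both cases at least $(2r-\eta-V_r)L$ indices are marked. Deleting all zeros shows that the distance is at most $(1+\eta)rL$. Hence

$$V_r\ge2r-\eta-(3/2-\varepsilon)(1+\eta)r\ge(1/2+\eta)r.$$

Now consider $y$. Deleting all ones shows that its distance is at most $(1+(1+\eta)Q)L$. Its final run of zeros is at least twice that long, so one of those zeros survives, and no $1$ does. By Lemma 5.1, the number of marked indices is at least

$$\bigl[2Q+1-(1+2\eta)Q+V_Q\bigr]L\ge\bigl[1+(3/2-\eta)Q\bigr]L.$$

Since $(\varepsilon-5\eta/2)Q>1/2$, this exceeds $(3/2-\varepsilon)(1+(1+\eta)Q)L$, a contradiction. □

A $p$-pass algorithm keeps its $s$ bits between passes and may mark during every pass.

THEOREM 5.2. *Fix $\alpha<4/3$ and let $m\ge2n$. A randomized $p$-pass marking algorithm with ratio $\alpha$ and failure probability at most $1/3$ requires space $\Omega(\sqrt n/p)$.*

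*Proof.* Let $L=\lfloor\sqrt{n/6}\rfloor$. Concatenate $L$ gadgets, each shifted to lie above the preceding ones, and pad with larger increasing values. Gadget $j$ is the two-track input of the word $1^Lw_jb_j^{3L}$. Here $w_j\in\{0,1\}^{2L}$ and $b_j\in\{0,1\}$ are uniform and independent. Fix the random string, and suppose that $ps\le\eta^2L/8$ for a small constant $\eta$.

For any list $\Pi$ of $p$ starting states, running the $p$ passes side by side gives a one-pass procedure with space $ps$. For the list that actually occurs, this procedure makes the same marks as the algorithm. Let $u_j(\Pi)\in[0,2]$ be its quantity $u$ for $w_j$.

For fixed $\Pi$, the value $u_j(\Pi)$ is determined before $b_j$ is read. By Azuma's inequality,

$$\sum_j(-1)^{b_j}u_j(\Pi)\ge-\eta L$$

except with probability $e^{-\eta^2L/8}$. By a union bound, with probability $1-o(1)$ this inequality and Lemma 5.1 hold for all $2^{ps}$ lists and all gadgets. Assume so, take the actual list, and suppose that the survivors are monotone.

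If $b_j=1$, the survivors cannot include both an index of the initial $1^L$ and a zero of $w_j$. So $1^Lw_j$ has at most $(1+\eta+u_j)L$ survivors and at least $(2-\eta-u_j)L$ marked indices.

If $b_j=0$, either all $3L$ final zeros are marked, or no $1$ of the gadget survives. In both cases at least $(2-2\eta+u_j)L$ indices are marked. The first case uses $u_j\le1+\eta$, and the second uses item 2 of Lemma 5.1.

In total, at least $(2-3\eta)L^2$ indices are marked. The distance is at most $\sum_j(2-b_j+\eta)L$, which is at most $(3/2+2\eta)L^2$ with probability $1-o(1)$. For small $\eta$, the algorithm therefore fails with probability $1-o(1)$. □

## 6 Matching Upper Bounds

The algorithms in this section work for all inputs, and they output their marks as intervals.

THEOREM 6.1. *Fix $\varepsilon>0$ and an integer $k\ge1$. There are one-pass marking algorithms with the following guarantees.*

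1. *Deterministic, ratio $2+\varepsilon$, space $O(\log^6n+\log^2n\log m)$.*
2. *Deterministic, ratio $2-2^{-k}+\varepsilon$, space $O(n^{1/(k+1)}\log^4n+\log^2n\log m)$.*
3. *Randomized, ratio $3/2+\varepsilon$, failure probability at most $1/n$, space $O(\log^6n+\log^2n\log m)$.*

Together with Theorems 3.1 and 5.1 and the algorithm that stores its whole input, this gives the table in Section 1. We may assume $\varepsilon\le1$. We use two procedures, GROW and FILTER, whose guarantees are proved in Section 7.

GROW arranges the indices in a tree whose root is $0$, with $f(0)=0$. At each step the new index becomes *active*, and some indices may then become permanently inactive. Initially only the root is active.

LEMMA 6.1. (GROW) *There is a deterministic one-pass procedure that gives each index, on arrival, an active parent of smaller value. It keeps at most $K=O(\log^2n)$ indices active and uses $O(K\log(nm))$ bits. At the end it names an active index whose depth $\ell$ satisfies $n-\ell\le(1+\varepsilon)\mathbf{DM}(f)$.*

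FILTER reads a word over $\{A,B\}$ whose letters carry increasing time stamps in $[n]$. It starts after a nonempty initial run of $A$'s, of which it is told only the length. After each further letter it may issue commands of the form "erase every $X$ with stamp from $t_0$ to the present," where $X\in\{A,B\}$. Let $a,b$ count the letters of each kind read so far, and let $e_A,e_B$ count those erased.

LEMMA 6.2. (FILTER) *There are versions of FILTER using $O(\log n)$ bits such that, after every letter, the unerased letters form at most $R$ runs, and*

$$e_A\le(\beta+\varepsilon)b,\qquad e_B\le(\beta+\varepsilon)a.\tag{6.1}$$

*Their parameters are:*

1. *Deterministic, $\beta=1$, $R=O(\log^2n)$.*
2. *Deterministic, $\beta=1-2^{-k}$, $R=O(n^{1/(k+1)})$.*
3. *Randomized, $\beta=1/2$, $R=O(\log^2n)$. On a fixed word, the probability that (6.1) ever fails is at most $n^{-2}$.*

From these we prove Theorem 6.1.

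*Proof.* Run GROW. When an index $t$ becomes a child of a node that already has children, define a *contest* $G_t$. Its side $B$ is the subtree of $t$, and its side $A$ is the union of the subtrees of the earlier siblings of $t$. Both sides grow as the tree grows. Listing their members in order of arrival gives a word over $\{A,B\}$ that depends only on $f$.

A contest is *open* while both sides contain an active index. A side with no active index never gains one. The algorithm marks as follows.

- It runs FILTER on every open contest and marks whatever is erased. Each copy of FILTER ignores all other marks.
- It marks an index once that index has no active descendant. A node counts as its own descendant.
- At the end, it deactivates every index except the one named by GROW.

*Ratio.* Let $P$ be the path to the named index, excluding the root, so $|P|=\ell$. The survivors lie on $P$ and are therefore monotone. An index of $P$ always has an active descendant, so only FILTER can mark it.

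The contests with a side meeting $P$ are those of the form $G_t$, where $t$ is on $P$ or is a later sibling of a node of $P$. Their opposite sides are disjoint from $P$ and from one another. By (6.1), they erase at most $(\beta+\varepsilon)(n-\ell)$ indices of $P$ in total. The number of marked indices is thus at most

$$(1+\beta+\varepsilon)(1+\varepsilon)\mathbf{DM}(f).$$

Rescaling $\varepsilon$ gives the stated ratios. In the randomized case, take a union bound over at most $n$ contests.

*Implementation.* The *type* of an index is its set of active descendants. For each active index, store its type and its number of descendants. This is enough to start new contests. For each open contest, store the active members of its two sides and the state of its FILTER. When an index arrives, add it to each stored set containing its parent. When an index is deactivated, remove it from all stored sets.

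An unmarked index lies on a side of an open contest exactly when its type is contained in that side. Indeed, its type is nonempty, and a node outside the side with a descendant in it is an ancestor of both sides.

Store also a list of disjoint intervals, called *pieces*, that cover the unmarked indices. Each piece begins at an unmarked index. All unmarked indices in a piece have the same type, which is stored with it. A new index forms a new piece.

To execute an erase command, take each piece whose type lies in the relevant side, and output and remove its part from $t_0$ onward. This newly marks exactly the intended indices, and any remaining part still begins at an unmarked index. After the commands of a step, process its deactivations and discard contests that are no longer open. Then output and remove the pieces of empty type, and fuse consecutive pieces of equal type.

*Space.* A node with $d\ge1$ children having active descendants has $d-1$ open contests. So at most $K$ contests are open. The nonempty types form a laminar family, so there are at most $2K$ of them.

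To count pieces, let $i<i'$ be consecutive unmarked indices of different types. Suppose first that $i$ is an ancestor of $i'$. Then every index with the type of $i$ is an ancestor of $i'$, so $i$ is the last unmarked index of its type. This happens at most $2K$ times. Otherwise $i$ and $i'$ are unerased letters on opposite sides of an open contest, which happens fewer than $R$ times per contest.

There are thus $O(KR)$ pieces, each taking $O(K+\log n)$ bits. The total space is $O(R\log^4n+\log^2n\log m)$. □

## 7 The Procedures GROW and FILTER

Like the algorithm of [17], GROW runs the dynamic program for $\mathbf{LIS}$ while forgetting most indices. To decide what to forget, it uses the bands of Greenwald and Khanna [12]. The bound on its size follows the analysis of the greedy quantile summary in [2, Section 3]. We now prove Lemma 6.1.

*Proof.* Let $F_t(v)$ be the largest size of a monotone subset of $[t]$ with values at most $v$. Keep the active indices in a list, in nondecreasing order of value. Each has a depth $\ell(u)$ and an integer label $U(u)$, both initially $0$ for the root. After step $t$ we require:

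(a) The labels strictly increase along the list. Also $F_t(v)\le U(u)$ for all $v$ below the value of the successor of $u$, and for all $v$ if $u$ is last.

(b) $(1+\varepsilon)U(u)\le\ell(u)+\varepsilon t$ for every active $u$.

At the end, the last index $u$ of the list has $U(u)\ge\mathbf{LIS}(f)$. Then (b) gives $n-\ell(u)\le(1+\varepsilon)(n-U(u))\le(1+\varepsilon)\mathbf{DM}(f)$.

*Insertion.* The parent of $t$ is the last listed $q$ with $f(q)<f(t)$. Insert $t$ directly after $q$, with $\ell(t)=\ell(q)+1$ and $U(t)=U(q)+1$. If the next index also has label $U(t)$, deactivate that index.

Property (b) is preserved. For (a), we have $F_t(v)=F_{t-1}(v)$ when $v<f(t)$. For other $v$,

$$F_t(v)=\max\{F_{t-1}(v),\,F_{t-1}(f(t)-1)+1\}\le\max\{F_{t-1}(v),\,U(t)\},$$

and all labels from $t$ onward are at least $U(t)$.

*Merging.* The *band* of $u<t$ is the least $j\ge0$ with $\lfloor t/2^j\rfloor-\lfloor u/2^j\rfloor\le1$. The index $t$ has band $-1$. In band $j\ge0$ the difference of floors equals $1$, and $2^{j-1}<t-u<2^{j+1}$. Bands never decrease with time, and an older index never has a smaller band than a younger one. Two indices in band $j\ge0$ have the same $\lfloor u/2^j\rfloor$, so their bands remain equal. Thus the relation $\mathrm{band}(u')\le\mathrm{band}(u)$, once true, stays true.

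After each insertion, repeat the following while possible. Take an index $u$ whose successor $u'$ has $\mathrm{band}(u')\le\mathrm{band}(u)$, and for which setting $U(u):=U(u')$ preserves (b). Make that change and deactivate $u'$. This preserves (a).

*Size.* Let $C(u)$ consist of $u$ and all indices merged into it, directly or indirectly. These sets are disjoint for active $u$, and no member of $C(u)$ has a larger band than $u$. Let $U_0(u)$ be the initial label of $u$. For adjacent $u,u'$ we have

$$U(u)-U_0(u)\le|C(u)|,\qquad U(u')-U(u)\le|C(u')|.$$

Indeed, an insertion creates a gap of $1$ between labels and enlarges no other gap. A merge raises $U(u)$ by at most the increase in $|C(u)|$.

Suppose that, after merging, adjacent indices satisfy $\mathrm{band}(u')\le\mathrm{band}(u)=j$. Then $j\ge0$ and $(1+\varepsilon)U(u')>\ell(u)+\varepsilon t$. When $u$ was inserted, $(1+\varepsilon)U_0(u)\le\ell(u)+\varepsilon u$. Hence

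$$|C(u)|+|C(u')|\ge U(u')-U_0(u)>\varepsilon(t-u)/2>\varepsilon2^{j-2}.$$

At most $2^{j+1}$ indices have band at most $j$, and each active index belongs to at most two adjacent pairs. So there are at most $16/\varepsilon$ such pairs for each $j$, and $O(\log n)$ in all. Between these pairs the bands strictly increase along the list. The list therefore has length $O(\log^2n)$. □

FILTER balances its two kinds of loss by Blackwell's approachability argument [3]. We finish by proving Lemma 6.2.

*Proof.* Put $\xi=\varepsilon/4$ and $\delta=\xi^4/(100\ln n)$. Leave the initial run and the first $\lceil1/\delta\rceil$ letters unerased. Cut the rest into *epochs*, where an epoch starting after $N$ letters has length $\lfloor\delta N\rfloor$. There are $O(\log^2n)$ epochs. Commands will affect only the current epoch.

At the start of an epoch, compute the weights

$$\mu=\max(0,e_A-\beta b),\qquad\nu=\max(0,e_B-\beta a).$$

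At any moment in the epoch, let $a',b'$ count its letters so far. Let $\Delta_A,\Delta_B$ be the changes in $e_A-\beta b$ and $e_B-\beta a$ since it began. We will ensure that

$$\mu\Delta_A+\nu\Delta_B\le0.\tag{7.1}$$

In version 3 this will hold in expectation, conditioned on earlier epochs.

If $a\ge2b$ at the start of the epoch, erase its $B$'s on arrival. Then $\nu=0$, because $\beta\ge1/2$, and $\Delta_A\le0$. So (7.1) holds. Treat $b\ge2a$ symmetrically. In the remaining case, if $\mu=\nu=0$, erase the $B$'s. Otherwise proceed according to the version.

*Version 1.* If $\nu\le\mu$, erase the $B$'s. The left side of (7.1) is then $-\mu b'+\nu(b'-a')\le0$. If $\mu<\nu$, erase the $A$'s.

*Version 2.* Let $\theta=(\mu-\nu)/(\mu+\nu)$, and let $\pi$ be the point of $[0,1]$ nearest to $1/2+(2^k-1)\theta/k$. We claim that

$$\pi^k\mu\ge\mu-\beta\nu,\qquad(1-\pi)^k\nu\ge\nu-\beta\mu.\tag{7.2}$$

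By symmetry it is enough to prove the first inequality, which is trivial if $\pi=1$. If $\pi<1$, Bernoulli's inequality gives $\pi^k\ge2^{-k}(1+k(2\pi-1))\ge2^{-k}+2\beta\theta$. The claim follows because

$$\mu(2^{-k}+2\beta\theta)-(\mu-\beta\nu)=\beta\frac{(\mu-\nu)^2}{\mu+\nu}\ge0.$$

Let $M=\lceil n^{1/(k+1)}\rceil$. For $1\le j\le k$, cut the epoch into level $j$ blocks of $M^j$ letters, the last possibly shorter. Process each block when it ends, lower levels first. In a level $j$ block, give each unerased $A$ weight $\pi^{k-j}\mu$ and each unerased $B$ weight $(1-\pi)^{k-j}\nu$, with $0^0=1$. Erase the letter of smaller total weight throughout the block, breaking ties arbitrarily. This takes $O(k)$ counters.

Let $a_j,b_j$ count the letters of the epoch left by levels $1,\dots,j$. Since $\max(W,W')\ge\pi W+(1-\pi)W'$, the quantity $\pi^{k-j}\mu a_j+(1-\pi)^{k-j}\nu b_j$ is nondecreasing in $j$. By (7.2),

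$$\mu a_k+\nu b_k\ge(\mu-\beta\nu)a'+(\nu-\beta\mu)b'.$$

This rearranges to (7.1) at the end of the epoch. At an earlier moment, apply the same argument as if the epoch ended then; the actual erasures are no more numerous.

*Version 3.* Toss one coin for the epoch. With probability $\mu^2/(\mu^2+\nu^2)$ erase its $B$'s, and otherwise erase its $A$'s. The left side of (7.1) has expectation

$$(\nu a'+\mu b')\Bigl(\frac{\mu\nu}{\mu^2+\nu^2}-\frac12\Bigr)\le0.$$

*Runs.* The part before the first epoch has $O(\log^2n)$ runs. An epoch that erases one letter throughout contributes at most one run. In version 2, each processed block retains only one kind of letter. There are at most $M+O(\log^2n)$ level $k$ blocks, and the unfinished one contributes at most $kM$ runs. This gives the stated values of $R$.

*Erasures.* Let $\Phi=\max(0,e_A-\beta b)^2+\max(0,e_B-\beta a)^2$, which is $0$ before the first epoch. Over the first $h$ letters of an epoch we have $|\Delta_A|,|\Delta_B|\le h$. So $\Phi$ increases by at most

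$$2(\mu\Delta_A+\nu\Delta_B)+2h^2.$$

Consider the moment when $N$ letters have been read, $h_i$ of them in epoch $i$. Then $\sum_ih_i^2\le\delta N^2$. In versions 1 and 2, (7.1) gives $\Phi\le2\delta N^2\le\xi^2N^2$.

In version 3, the term $2(\mu\Delta_A+\nu\Delta_B)$ for epoch $i$ has nonpositive conditional mean and absolute value at most $2Nh_i$. By Azuma's inequality, the sum of these terms exceeds $\xi^2N^2/2$ with probability at most $e^{-\xi^4/(32\delta)}\le n^{-3}$. Hence, except with probability $n^{-2}$, we again have $\Phi\le\xi^2N^2$ for all $N$.

An $A$ is erased only in an epoch that began with $a<2b$. At any such moment $N\le3(1+\delta)b\le4b$, so

$$e_A\le\beta b+\xi N\le(\beta+\varepsilon)b.$$

Between these moments $e_A$ is constant and $b$ does not decrease. The bound for $e_B$ is symmetric. □
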